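\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Pk}{\mathsf P}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}

\title{Neural Operators Recover All Closed Functional Clusters:\\ Two-Sided Universality and the Exact Minimax Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent universal clustering theorem of Li et al.\ states that sampling-based neural operators approximate $K$-means clusters in a reproducing kernel Hilbert space (RKHS). The convergence is one-sided (upper Kuratowski), the domain is locally compact, the space must have a complete interpolating sampling sequence, and there is no rate. We prove that one hidden layer suffices to approximate arbitrary closed classes, in any separable subset of any RKHS, in the two-sided sense of Wijsman. On weakly closed domains we characterize the classes for which every label can be made eventually correct.

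We then determine the cost of universal clustering. On Sobolev-type ellipsoids, the minimax Hausdorff error of neural operators with $W$ parameters is $(\frac12+o(1))\,\varepsilon_{W^2}$, where $\varepsilon_M$ is the best separation of $M+1$ points of the domain. The lower bound allows the depth, the weights and the sample points all to depend on the classes. If the depth is bounded and false negatives are forbidden, the error is $(1+o(1))\,\varepsilon_W$, and two hidden layers attain it.
\end{abstract}

\section{Introduction}\label{s:intro}

Neural operators take functions as inputs, usually through finitely many point values \cite{ChenChen,Kovachki}. Their approximation theory mostly concerns the values of a target map. In clustering and classification the target is a family of sets, and the question is whether the decision regions of the model approach those sets.

Li, Lara Benitez, Hong, Kratsios, McNicholas and de Hoop \cite[Theorem 1]{Li} gave the following answer. Suppose that an RKHS $\cH$ has a complete interpolating sampling (CIS) sequence, that is, a sequence $(x_s)$ for which $f\mapsto(f(x_s))_s$ is an isomorphism onto $\ell^2$. Then the Voronoi cells of finitely many centers in a locally compact set $\cK\subseteq\cH$ are upper Kuratowski limits of decision regions of sampling-based neural operators (SNOs). This result has three limitations. Its hypotheses exclude every domain with an interior point in infinite dimensions, and every infinite-dimensional RKHS that contains the constants. Its conclusion rules out spurious limit points, but does not say that every point of a cluster is near all sufficiently late approximants. Finally, it gives no information on the size of the network.

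We address all three. Theorem~\ref{t:universal} removes both hypotheses and gives two-sided convergence for all closed classes. Theorem~\ref{t:sharp}, our principal result, determines the best possible error for a given number of parameters on smoothness ellipsoids, up to a factor $1+o(1)$.

\subsection{Problem Formulation}

Let $\cH$ be a real RKHS on a set $\cX$, with kernel $\kappa$ and norm $\|\cdot\|$. Fix a non-empty \emph{domain} $\cK\subseteq\cH$ and an integer $K\ge1$. A \emph{class} is a non-empty, relatively closed subset of $\cK$. The $K$-means clusters of distinct centers $f_1,\dots,f_K\in\cK$,
\begin{equation}\label{e:voronoi}
C_k=\{f\in\cK:\ \|f-f_k\|\le\|f-f_j\|\text{ for all }j\},
\end{equation}
are examples. General classes may be disconnected, may overlap and may have empty interior. Given classes $C_1,\dots,C_K$, we ask in what sense the decision regions of SNOs can converge to them, and how many samples and parameters a given accuracy requires. As in \cite[Theorem 1]{Li}, these are questions of expressivity, and the network may depend on the classes.

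\subsection{Outline}

Section~\ref{s:setting} fixes the notions of convergence and the model. Section~\ref{s:main} states the results, and Section~\ref{s:example} applies them to Sobolev spaces. Section~\ref{s:related} discusses earlier work. All proofs are in Appendix~\ref{s:proofs}.

\section{Cluster Assignments from Point Samples}\label{s:setting}

\subsection{Two-Sided Convergence of Cluster Sets}

Let $C_n$ and $C$ be classes. The upper and lower Kuratowski limits in $\cK$ are
\[
\operatorname{Ls}C_n=\{f\in\cK:\liminf_n\dist(f,C_n)=0\},\qquad
\operatorname{Li}C_n=\{f\in\cK:\lim_n\dist(f,C_n)=0\}.
\]
The theorem of \cite{Li} controls $\operatorname{Ls}C_n$. We say that $C_n\to C$ in the \emph{Wijsman} sense \cite{Beer} if
\[
\dist(g,C_n)\longrightarrow\dist(g,C)\qquad\text{for every }g\in\cH .
\]
This implies $\operatorname{Li}C_n=\operatorname{Ls}C_n=C$, and it is strictly stronger. For an orthonormal sequence $(e_n)$, both Kuratowski limits of $\{2e_1,e_n\}$ equal $\{2e_1\}$, but the distances from $0$ have the wrong limit. On a compact domain, Wijsman convergence is convergence in the Hausdorff distance
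\[
d_H(A,B)=\max\Big\{\sup_{f\in A}\dist(f,B),\ \sup_{f\in B}\dist(f,A)\Big\}.
\]
We set $d_H(\emptyset,B)=\infty$ for $B\neq\emptyset$.

\subsection{Sampling-Based Neural Operators}

The model is that of \cite[Definition 1]{Li}.

\begin{definition}[SNO]
An SNO with sample points $x_1,\dots,x_S\in\cX$ and $L$ hidden layers is a map $\hat f:\cH\to\R^K$ of the form
\[
\hat f(f)=A_L\circ\relu\circ A_{L-1}\circ\dots\circ\relu\circ A_0\big(f(x_1),\dots,f(x_S)\big),
\]
where $A_l:\R^{d_l}\to\R^{d_{l+1}}$ is affine, $d_0=S$, $d_{L+1}=K$, and $\relu=\max\{\cdot,0\}$ acts coordinatewise. Its \emph{architecture} is $(d_0,\dots,d_L)$ and its \emph{size} is $\sum_{l=0}^Ld_{l+1}(d_l+1)$. Its decision regions are
\[
C_k^{\hat f}=\{f\in\cK:\ \hat f(f)_k\ge0\},\qquad k=1,\dots,K.
\]
\end{definition}

In \cite{Li} the rule is $\sigma(\hat f(f)_k)\ge\gamma$, for a continuous increasing surjection $\sigma:\R\to(0,1)$ and $\gamma\in(0,1)$. A shift of the last bias converts one rule into the other, so our results hold for every such $\sigma$ and $\gamma$. When $K=1$ we omit the index $k$.

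\begin{definition}[Determining Sequence]
A sequence $(x_s)$ in $\cX$ is \emph{determining} for $\cK$ if any two distinct elements of the weak closure of $\cK$ differ at some $x_s$.
\end{definition}

\begin{proposition}[Existence of Determining Sequences]\label{p:exist}
Every separable subset of an RKHS has a determining sequence.
\end{proposition}

A CIS sequence is determining for all of $\cH$, and forces $\cH$ to be separable. If $\cH$ consists of continuous functions on a topological space $\cX$, every dense sequence in $\cX$ is determining.

\section{Two-Sided and Sharp Universal Clustering}\label{s:main}

Call a set \emph{weakly $\sigma$-compact} if it is a countable union of weakly compact subsets of $\cH$. The empty set is allowed.

\begin{theorem}[Two-Sided Universal Clustering]\label{t:universal}
Let $\cK$ be a separable subset of an RKHS $\cH$, and let $(x_s)$ be any determining sequence for $\cK$. Let $C_1,\dots,C_K$ be classes, and let $D_k\subseteq C_k$ be weakly $\sigma$-compact. There are SNOs $\hat f_n$, each with one hidden layer and sampling an initial segment of $(x_s)$, such that for every $k$:
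\begin{enumerate}
\item[(i)] $C_k^{\hat f_n}\to C_k$ in the Wijsman sense. In particular, $\operatorname{Li}C_k^{\hat f_n}=\operatorname{Ls}C_k^{\hat f_n}=C_k$.
\item[(ii)] Each $f\in D_k$ lies in $C_k^{\hat f_n}$ for all large $n$, and each $f\in\cK\setminus C_k$ lies outside $C_k^{\hat f_n}$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{s:proof1}. \end{proof}

Part (i) contains \cite[Theorem 1]{Li}. In the setting of that theorem, $\cK$ is separable and locally compact, hence $\sigma$-compact. We may then take $D_k=C_k$, so that \emph{every} input is eventually labeled correctly, including those on decision boundaries. If $\cH$ is separable we may also take $\cK=\cH$, which controls the regions on the whole space. The next result shows that the restrictions in Theorem~\ref{t:universal} are needed for (ii), and identifies the role of local compactness.

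\begin{proposition}[Characterization of Exact Labeling]\label{p:exact}
Let $\cK$ be separable and weakly closed.
\begin{enumerate}
\item[(a)] The conclusion of Theorem~\ref{t:universal} holds for all $C_k$ and $D_k$ if and only if $(x_s)$ is determining.
\item[(b)] For a class $C$, there are SNOs with $\mathbf 1_{C^{\hat f_n}}\to\mathbf 1_C$ pointwise on $\cK$ if and only if $C$ is weakly $\sigma$-compact.
\item[(c)] If $\cK$ is convex, every class has the property in (b) if and only if $\cK$ is locally compact.
\end{enumerate}
\end{proposition}

We turn to the cost of approximation. Let $(e_j)$ be orthonormal in $\cH$, let $\alpha>0$, and consider the compact ellipsoid
\begin{equation}\label{e:ellipsoid}
\cK=\Big\{\sum_{j\ge1}a_jt_je_j:\ \sum_{j\ge1}t_j^2\le1\Big\},\qquad a_1\ge a_2\ge\dots>0,\qquad \lim_{j\to\infty}j^\alpha a_j\in(0,\infty).
\end{equation}
For finite $X\subseteq\cX$ put $\rho(X)=\sup\{\|f\|:f\in\cK,\ f|_X=0\}$. We assume
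\begin{equation}\label{e:sampling}
\rho_S:=\inf_{|X|\le S}\rho(X)=o\big((\log S)^{-\alpha}\big)\qquad(S\to\infty).
\end{equation}
Any algebraic decay of $\rho_S$ is enough. A set is \emph{$\delta$-separated} if its points are more than $\delta$ apart. Let $\Pk(\delta)$ be the largest cardinality of a $\delta$-separated subset of $\cK$, and let
\[
\varepsilon_M=\inf\{\delta>0:\ \Pk(\delta)\le M\}.
\]
The \emph{minimax clustering error} is
\[
\cE(W)=\sup_{C_1,\dots,C_K}\ \inf_{\hat f}\ \max_k\,d_H\big(C_k^{\hat f},C_k\big),
\]
where the supremum is over all classes and the infimum is over all SNOs of size at most $W$. Define $\cE^+_L(W)$ in the same way, using only SNOs that have at most $L$ hidden layers and no false negatives, that is, $C_k\subseteq C_k^{\hat f}$ for all $k$.

\begin{theorem}[Exact Minimax Error]\label{t:sharp}
Assume \eqref{e:ellipsoid} and \eqref{e:sampling}, and fix $K\ge1$ and $L\ge2$. As $W\to\infty$,
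\begin{equation}\label{e:main}
\cE(W)=\big(\tfrac12+o(1)\big)\,\varepsilon_{W^2},
\qquad\qquad
\cE_L^+(W)=\big(1+o(1)\big)\,\varepsilon_W .
\end{equation}
Both quantities are of order $(\log W)^{-\alpha}$. Moreover, for every $S$ there is a finite class $C$ such that every SNO with at most $S$ sample points, whatever its size, satisfies
\begin{equation}\label{e:samples}
d_H(C^{\hat f},C)\ge a_{2S}/\sqrt2 .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{s:proof2}. \end{proof}

Condition \eqref{e:sampling} is almost necessary for \eqref{e:main}. A region containing $0$ contains every $f\in\cK$ that vanishes at the sample points. Hence $\cE_L^+(W)\ge\rho_W$, and \eqref{e:main} forces $\rho_S=O((\log S)^{-\alpha})$.

Each half of the first formula in \eqref{e:main} needs an argument specific to sets. A region close to $C$ need not contain any prescribed point, so a bound on the VC dimension does not give the lower bound. We show instead that the class can be read off from the minimal-norm points of the polyhedral pieces of the region, and we count these configurations. For the upper bound, a network of size $W$ can store about $W^2$ centers, but comparing an input with all of them would take about $W^2$ operations. Our network reads the index of \emph{one} center from two very short directions of the ellipsoid, and compares only with that center. A small perturbation of the input produces any desired index, so the region is still close to the whole class.

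The logarithmic rate is the price of arbitrary classes. For $K$-means clusters, a fixed number of neurons gives Hausdorff convergence with no false positives at any stage.

\begin{proposition}[$K$-Means Clusters at Fixed Width]\label{p:kmeans}
Let $\cK$ be a bounded convex subset of any RKHS. Let $K\ge2$, let $C_k$ be as in \eqref{e:voronoi}, and put $\Delta=\min_{j\ne k}\|f_j-f_k\|$. Let $0<\beta\le\Delta^2/4$. There is a finite set $X$ such that each functional $f\mapsto\langle f,f_j-f_k\rangle$ is within $\beta$, uniformly on $\cK$, of a linear function of $f|_X$. For any such $X$, some SNO sampling at $X$, with one hidden layer of $K(K-1)$ neurons, satisfies
\[
C_k^{\hat f}\subseteq C_k,\qquad d_H(C_k^{\hat f},C_k)\le4\beta\operatorname{diam}(\cK)/\Delta^2\qquad\text{for all }k.
\]
\end{proposition}

\section{An Illustration: Periodic Trajectories and Fields}\label{s:example}

Let $\cH=H^r(\mathbb T^p)$ with $r>p/2$. Its norm is $\|f\|_r^2=\sum_{k\in\mathbb Z^p}\langle k\rangle^{2r}|c_k|^2$, where $c_k$ are the Fourier coefficients of $f$ and $\langle k\rangle=(1+|k|^2)^{1/2}$. This space has no CIS sequence: such a sequence would be infinite, and the samples of the constant function $1$ would not be square summable. Thus \cite[Theorem 1]{Li} does not apply. Theorem~\ref{t:universal} applies with $\cK=\cH$ and any dense sequence of sample points.

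Now let $\cK$ be the unit ball of $H^{r+s}(\mathbb T^p)$, with $s>0$. Its semi-axes are the numbers $\langle k\rangle^{-s}$, so counting lattice points gives \eqref{e:ellipsoid} with $\alpha=s/p$. Suppose that $f\in\cK$ vanishes on the uniform grid of $n^p$ points. Then $\sum_{m\in\mathbb Z^p}c_{k+nm}=0$ for every $k$. For $k\in(-n/2,n/2]^p$, the Cauchy--Schwarz inequality gives
\[
\langle k\rangle^{2r}|c_k|^2\lesssim n^{-2s}\sum_{m\ne0}\langle k+nm\rangle^{2(r+s)}|c_{k+nm}|^2 .
\]
For all other $k$ we have $\langle k\rangle^{2r}\lesssim n^{-2s}\langle k\rangle^{2(r+s)}$. Summing gives $\|f\|_r\lesssim n^{-s}$. Hence $\rho_S\lesssim S^{-s/p}$, and Theorem~\ref{t:sharp} yields
\[
\cE(W)\sim\tfrac12\varepsilon_{W^2}\asymp(\log W)^{-s/p}.
\]
To reach accuracy $\epsilon$ for all classes one therefore needs $\exp(\Theta(\epsilon^{-p/s}))$ parameters and, by \eqref{e:samples}, at least of order $\epsilon^{-p/s}$ samples. The construction in Appendix~\ref{s:upper}, run on a uniform grid, attains both orders at once. For fixed $K$-means centers, Proposition~\ref{p:kmeans} and the linear reconstruction \eqref{e:pi} reduce the number of parameters to $O(\epsilon^{-p/s})$.

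\section{Related Work}\label{s:related}

\subsection{Approximation of Decision Regions}

The closest work is \cite{Li}, from which we take the model and the set-valued question. Its theorem is stated for Voronoi cells, although its approach is aimed at general closed classes. It builds on the universal classification theorem of Kratsios and Bilokopytov \cite{KB}. In finite dimensions, Kratsios and Zamanlooy \cite{KZ} proved that sets cut out by neural networks are Hausdorff dense among compact sets, with upper bounds on the network. Rates in measure for finite-dimensional classes with regular boundaries appear in \cite{CPV,KP}. Proposition~\ref{p:exact}(b) is analogous to the $F_\sigma$ criterion of Dembo and Peres \cite{DP} for eventually correct hypothesis tests.

\subsection{Complexity of Operator Regression}

Universality from point samples on compact sets goes back to Chen and Chen \cite{ChenChen}. Logarithmic rates for functionals were obtained by Mhaskar and Hahm \cite{MH} and, from samples in an RKHS, by Zhou, Suh, Cheng and Huo \cite{Zhou}. Lanthaler \cite{Lanthaler} proved exponential lower bounds on the number of bits needed for Lipschitz operators, and Liu and Shen \cite{LS} derive parameter lower bounds from packings of the input set. An exponential cost governed by entropy is thus familiar in regression. These works measure errors in function values. To our knowledge, neither the Hausdorff lower bound nor the asymptotic equalities \eqref{e:main} were known.

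\subsection{Tools}

We use Warren's bound on sign patterns \cite{Warren} in the manner of Goldberg and Jerrum \cite{GJ}, and the VC bound of Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM}. Lemma~\ref{l:lookup} is a version of the bit extraction technique of Bartlett, Maiorov and Meir \cite{BMM}, which Yarotsky \cite{Yarotsky} used to obtain optimal rates for deep networks. The order of the entropy of an ellipsoid, obtained by volume comparison in the tradition of \cite{KT}, and minimal-norm interpolation \cite{GW} are classical.

\section{Conclusion}

Universal clustering needs neither stable sampling nor local compactness, and it holds with two-sided convergence for all closed classes in a separable domain. On Sobolev-type ellipsoids its optimal error is asymptotically half the best separation of $W^2$ points. The networks attaining this constant use weights of high precision and have very thin regions. Two hidden layers attain the same order with regions that contain the true classes. We do not determine the asymptotic constant when false negatives are forbidden and the depth is unrestricted, and we make no claim about training.

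\appendix
\section{Proofs}\label{s:proofs}

Throughout, $\bar B(g,r)$ is a closed ball of $\cH$ and $|\cdot|$ is the Euclidean norm.

\subsection{Proofs of the Auxiliary Results}

\begin{proof}[Proof of Proposition~\ref{p:exist}]
The kernel sections span a dense subspace of $\cH$. So there are countably many points $x_s$ such that $V=\overline{\operatorname{span}}\{\kappa(\cdot,x_s)\}$ contains a countable dense subset of $\cK$. Since $V$ is weakly closed, it contains the weak closure of $\cK$. An element of $V$ that vanishes at every $x_s$ is orthogonal to $V$, hence is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exact}]
The three ``if'' statements follow from Theorem~\ref{t:universal}, whose proof below does not use this proposition. We prove the converses.

(a) If distinct $f,g\in\cK$ agree at every $x_s$, they always receive the same label. Then (ii) fails for $C=D=\{f\}$.

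(b) SNOs are weakly continuous, so their regions are weakly closed. Pointwise convergence of the indicators gives
\[
C=\bigcup_{m\ge1}\Big(\bar B(0,m)\cap\bigcap_{n\ge m}C^{\hat f_n}\Big),
\]
a countable union of weakly compact sets.

(c) Suppose that $\cK$ is not locally compact. It then contains a bounded sequence with no norm-convergent subsequence. Passing to a weakly convergent subsequence, we find $u\in\cK$, $a>0$ and a weakly null sequence $(v_j)$ with $u+v_j\in\cK$ and $\|v_j\|\ge a$. After a further extraction, $|\langle v_i,v_j\rangle|\le a^22^{-i-j-1}$ for $i\ne j$. This gives $\|\sum b_jv_j\|^2\ge\frac12a^2\sum b_j^2$ for finite sums, so the coefficient functionals of $(v_j)$ extend to bounded functionals on $\cH$. Reindex the vectors as $v_{i,j}$ and the functionals as $v_{i,j}^*$, with $i,j\ge1$. By convexity and closedness, $\cK$ contains
\[
C=\Big\{g_\nu=u+\sum_{i\ge1}2^{-i}v_{i,\nu_i}:\ \nu=(\nu_i)\text{ a sequence of positive integers}\Big\}.
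\]
If $\nu_i\ne\nu_i'$, then $\|g_\nu-g_{\nu'}\|\ge a2^{-i}$. Along a Cauchy sequence in $C$ each $\nu_i$ is therefore eventually constant, so $C$ is closed.

Let $F\subseteq C$ be weakly compact and fix $i$. The weakly open sets $\{g:v_{i,j}^*(g-u)>0\}$, $j\ge1$, cover $F$, and $g_\nu$ belongs to the $j$th one only if $\nu_i=j$. Hence $\nu_i$ is bounded on $F$. Given weakly compact $F_1,F_2,\dots\subseteq C$, choose $\nu_i$ above the bound for the $i$th index on $F_i$. Then $g_\nu\notin\bigcup_iF_i$. So $C$ is not weakly $\sigma$-compact, and (b) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:kmeans}]
The set $X$ exists because $\cK$ is bounded and each $f_j-f_k$ is a limit of finite combinations of kernel sections. Put
\[
\ell_{kj}(f)=\langle f,f_j-f_k\rangle-\tfrac12\big(\|f_j\|^2-\|f_k\|^2\big).
\]
Then $C_k=\{f\in\cK:\ell_{kj}(f)\le0\text{ for all }j\ne k\}$ and $\ell_{kj}(f_k)\le-\Delta^2/2$. Choose affine functions $\hat\ell_{kj}$ of $f|_X$ with $|\hat\ell_{kj}-\ell_{kj}|\le\beta$ on $\cK$, and set
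\[
\hat f(f)_k=-\sum_{j\ne k}\relu\big(\hat\ell_{kj}(f)+\beta\big).
\]
We obtain $\{f\in\cK:\ell_{kj}(f)\le-2\beta\text{ for all }j\ne k\}\subseteq C_k^{\hat f}\subseteq C_k$. For $f\in C_k$ and $t=4\beta/\Delta^2\le1$, the point $(1-t)f+tf_k$ lies in the first of these sets and is within $t\operatorname{diam}(\cK)$ of $f$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:universal}}\label{s:proof1}

Networks with one hidden layer can be placed side by side, so it suffices to treat one class $C$ and one set $D\subseteq C$. Let $\cK^w$ be the weak closure of $\cK$.

\subsubsection{Step 1 -- Separating Weakly Compact Sets}

\begin{lemma}\label{l:separate}
Let $F,F'\subseteq\cK^w$ be disjoint and weakly compact. Some SNO with one hidden layer, sampling an initial segment of $(x_s)$, is positive on $F$ and negative on $F'$.
\end{lemma}
\begin{proof}
The weakly open sets $\{(f,g):f(x_s)\ne g(x_s)\}$ cover the weakly compact set $F\times F'$. So for some $S$, the map $f\mapsto(f(x_s))_{s\le S}$ sends $F$ and $F'$ to disjoint compact subsets of $\R^S$. Take a continuous function on $\R^S$ equal to $1$ on the first and to $-1$ on the second. ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets \cite{LLPS}. An approximation within $1/2$ gives the SNO.
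\end{proof}

\subsubsection{Step 2 -- Exhausting the Class and Its Complement}

Add a countable dense subset of $C$ to $D$, and write $D=\bigcup_nF_n$ with $F_n$ increasing, non-empty and weakly compact. Let $V$ be the closed linear span of $\cK$, and let $V_0$ be countable and dense in $V$. Enumerate as $B_1,B_2,\dots$ the balls $\bar B(v,r)$ with $v\in V_0$ and rational $0<r<\dist(v,C)$. If there are none, put $B_j=\emptyset$. Lemma~\ref{l:separate}, applied to $F_n$ and $\cK^w\cap(B_1\cup\dots\cup B_n)$, gives $\hat f_n$ with
\[
F_n\subseteq C^{\hat f_n}\subseteq\cK\setminus(B_1\cup\dots\cup B_n).
\]
Let $v\in V_0$. The first inclusion gives $\limsup_n\dist(v,C^{\hat f_n})\le\dist(v,C)$, and the second gives $\liminf_n\dist(v,C^{\hat f_n})\ge\dist(v,C)$. Distance functions are $1$-Lipschitz, so the convergence extends to $V$. It extends to $\cH$ because
\[
\dist(g,A)^2=\|g-P_Vg\|^2+\dist(P_Vg,A)^2\qquad(\emptyset\ne A\subseteq V),
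\]
where $P_V$ is the orthogonal projection. This proves (i). For $f\in D$, (ii) follows from the first inclusion. For $f\in\cK\setminus C$ it follows from (i), since $\dist(f,C)>0$. \qed

\subsection{Proof of Theorem~\ref{t:sharp}}\label{s:proof2}

Fix $\eta\in(0,1)$, let $\delta>0$ be small, and write $h=\eta\delta$. We assume $h<a_1$. Call a positive quantity \emph{negligible} if it is at most $\exp(o(\delta^{-1/\alpha}))$ as $\delta\to0$, uniformly in the classes, with $\cK,\eta,K,L$ fixed. Powers of $1/\delta$ are negligible, and so are sums and products of a bounded number of negligible quantities.

We may take $K=1$. For the lower bounds, discard all outputs but one. In the upper bounds the sample points and the architecture will not depend on the class, so running $K$ networks in parallel multiplies the size by at most $K^2$, which is negligible.

\subsubsection{Step 1 -- Geometry of the Ellipsoid}

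The second statement below allows every negligible factor to be absorbed in an arbitrarily small change of scale.

\begin{lemma}\label{l:packing}
We have $\log\Pk(\delta)\asymp\delta^{-1/\alpha}$, and hence $\varepsilon_M\asymp(\log M)^{-\alpha}$. Moreover, there is $c=c(\eta,\cK)>0$ such that, for all small $\delta$,
\begin{equation}\label{e:growth}
\Pk\big((1-\eta)\delta\big)\ge\exp\big(c\,\delta^{-1/\alpha}\big)\,\Pk(\delta).
\end{equation}
\end{lemma}
\begin{proof}
If $d'\asymp\delta^{-1/\alpha}$ is the number of $j$ with $a_j\ge2\delta$, then $\cK$ contains a $d'$-dimensional ball of radius $2\delta$. A maximal $\delta$-separated subset of that ball has at least $2^{d'}$ points, by volume.

Let $d\asymp\delta^{-1/\alpha}$ be the number of $j$ with $a_j>\delta/4$, and let $Q$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_d\}$. It moves points of $\cK$ by at most $\delta/4$, so it sends a $\delta$-separated set injectively to a $\delta/2$-separated set. The $d$-dimensional balls of radius $\delta/4$ around the images are disjoint and lie in $2Q\cK$. For a constant $b$ depending only on $\cK$, we get
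\[
\Pk(\delta)\le\prod_{j\le d}\frac{8a_j}{\delta}\le\prod_{j\le d}b\,(d/j)^\alpha\le(be^\alpha)^d .
\]

For \eqref{e:growth}, put $\lambda=\sqrt{1-\eta}$. For an integer $m\ge2$, let $\pi(j)$ be the $j$th positive integer not divisible by $m$. Then $\pi(j)=j$ for $j<m$, and $j\le\pi(j)\le jm/(m-1)$ for all $j$. Since $j^\alpha a_j$ has a positive limit, we can fix $m$ so large that $a_{\pi(j)}\ge\lambda a_j$ for all $j$. The isometry $T:e_j\mapsto e_{\pi(j)}$ then satisfies $\lambda T\cK\subseteq\cK$. Let $\cK_m=\cK\cap\overline{\operatorname{span}}\{e_{mj}:j\ge1\}$. By convexity,
\[
\lambda^2T\cK+(1-\lambda)\cK_m\subseteq\cK .
\]
The first summand contains a $\lambda^2\delta$-separated set of $\Pk(\delta)$ points. The second is an ellipsoid of the form \eqref{e:ellipsoid} with the same $\alpha$, so it contains a $\delta$-separated set of at least $\exp(c\delta^{-1/\alpha})$ points. The summands are orthogonal, so the sums of these points are distinct and $\lambda^2\delta$-separated.
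\end{proof}

Let $\cH_*$ be the Hilbert space whose unit ball is $\cK$, with inner product $\langle\cdot,\cdot\rangle_*$. Since $\|f\|\le a_1\|f\|_*$, it is an infinite-dimensional RKHS on $\cX$. For finite $X$, let $E_X$ be the span of its kernel sections at the points of $X$, and let $\Pi_X$ be the $\cH_*$-orthogonal projection onto $E_X$. Then $\dim E_X\le|X|$, and $\Pi_Xf$ is a linear function of $f|_X$. For $f\in\cK$,
\begin{equation}\label{e:pi}
\Pi_Xf\in\cK,\qquad(\Pi_Xf)|_X=f|_X,\qquad\|f-\Pi_Xf\|\le\rho(X).
\end{equation}
The last inequality holds because $f-\Pi_Xf$ lies in $\cK$ and vanishes on $X$.

\subsubsection{Step 2 -- Construction of the Networks}\label{s:upper}

We use two elementary facts. A continuous piecewise affine function on $\R$ with $m$ pieces is computed by one hidden layer of $O(m)$ neurons. A real number can be carried through a layer by two neurons, since $t=\relu(t)-\relu(-t)$.

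\begin{lemma}[Table Lookup]\label{l:lookup}
Let $n,B\ge2$ be integers, and let $y_{i,l}\in\{0,\dots,B-1\}$ for $0\le i,l<n$. There is a ReLU network $G:\R^2\to\R$ with $G(i,l)=y_{i,l}$ for all such $i,l$. It has a first hidden layer of width $O(n)$, followed by $O(n)$ layers of width $O(B)$. Its architecture depends only on $n$ and $B$.
\end{lemma}
\begin{proof}
On input $(t_1,t_2)$, the first layer computes $w_0=w(t_1)$, where $w$ is piecewise affine and $w(i)=\sum_{l<n}y_{i,l}B^{-l-1}$ for $0\le i<n$. Let $\chi$ be continuous and piecewise affine with $O(B)$ pieces, and equal to $y$ on $[y/B,(y+1)/B-B^{-n}]$ for $y=0,\dots,B-1$. Put $w_{l+1}=Bw_l-\chi(w_l)$. If $t_1=i$, induction gives $w_l=\sum_{l\le m<n}y_{i,m}B^{l-m-1}$ and $\chi(w_l)=y_{i,l}$. Thus
\[
G(t_1,t_2)=\sum_{l<n}\relu\big(\chi(w_l)-B|t_2-l|\big)
\]
has the required values. Updating $w_l$ and the partial sum, while carrying $t_2$, takes two layers of width $O(B)$.
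\end{proof}

\begin{lemma}[Upper Bounds]\label{l:upper}
There is a negligible quantity $\Lambda$ such that, for every class $C$:
\begin{enumerate}
\item[(a)] some SNO of size at most $\Lambda\sqrt{\Pk(\delta)}$ satisfies $d_H(C^{\hat f},C)\le\delta/2+8h$;
\item[(b)] some SNO with two hidden layers and size at most $\Lambda\Pk(\delta)$ satisfies $C\subseteq C^{\hat f}$ and $d_H(C^{\hat f},C)\le\delta+5h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $X$ of negligible cardinality with $\rho(X)\le h$. This is possible because, for each $\tau>0$, \eqref{e:sampling} gives $\rho_S<h$ when $S=\lceil\exp(\tau\delta^{-1/\alpha})\rceil$ and $\delta$ is small. Identify $E_X$, with the norm of $\cH$, isometrically with $\R^d$. Write $z(f)=\Pi_Xf$. For $f\in\cK$ we have $|z(f)|\le a_1$ and $\|f-z(f)\|\le h$.

Interpolate $t\mapsto t^2$ piecewise affinely on $[-3a_1,3a_1]$ with mesh at most $h/\sqrt d$, and sum over coordinates. This gives a function $q:\R^d\to\R$, computed by one hidden layer of negligible width, with
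\begin{equation}\label{e:q}
|u|^2\le q(u)\le|u|^2+h^2\qquad\text{for }|u|\le3a_1 .
\end{equation}
Let $\{g_j\}$ be a maximal $\delta$-separated subset of $C$. It has at most $\Pk(\delta)$ points, and every point of $C$ is within $\delta$ of one of them.

\smallskip
(a) Let $n=\lceil\sqrt{\Pk(\delta)}\,\rceil$. Repeating points if necessary, index the $g_j$ by $j\in\mathcal I=\{0,\dots,n-1\}^2$. Round each coordinate of $z(g_j)$ to one of $B=\lceil2a_1\sqrt d/h\rceil+1$ equally spaced values from $-a_1$ to $a_1$. This gives $y_j\in\R^d$ with $|y_j-z(g_j)|\le h$, so $\|y_j-g_j\|\le2h$. Running $d$ copies of Lemma~\ref{l:lookup} in parallel and rescaling the outputs gives a network $G:\R^2\to\R^d$ with $G(j)=y_j$ for $j\in\mathcal I$.

The kernel sections of $\cH_*$ span an infinite-dimensional space. So we can add two points to $X$ and obtain a set $X'$ with $\dim E_{X'}=d+2$. Let $v_1,v_2\in E_{X'}$ be $\cH_*$-orthonormal and $\cH_*$-orthogonal to $E_X$. Put $\zeta=h/a_1$ and
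\[
t(f)=\frac{2n}{\zeta}\big(\langle f,v_1\rangle_*,\ \langle f,v_2\rangle_*\big).
\]
This is a linear function of $f|_{X'}$. With $\psi=\dist(\cdot,\{0,\dots,n-1\})$, define
\[
\hat f(f)=-\psi(t_1(f))-\psi(t_2(f))-\relu\Big(q\big(z(f)-G(t(f))\big)-(\delta/2+5h)^2\Big).
\]
Compute the two values of $\psi$ in the first hidden layer, and carry them forward together with $z(f)$. The input dimension is negligible, the first hidden layer has width $O(dn)$, and the $O(n)$ later layers have negligible width. So the size is at most $n$ times a negligible quantity.

A point $f\in\cK$ lies in $C^{\hat f}$ if and only if
\begin{equation}\label{e:member}
j:=t(f)\in\mathcal I\qquad\text{and}\qquad q(z(f)-y_j)\le(\delta/2+5h)^2 .
\end{equation}
In that case \eqref{e:q} applies, since $|z(f)-y_j|\le2a_1+h$. It gives
\[
\|f-g_j\|\le h+(\delta/2+5h)+2h=\delta/2+8h .
\]
Conversely, let $g\in C$. Choose $j=(j_1,j_2)$ with $\|g-g_j\|\le\delta$, let $u=(g+g_j)/2\in\cK$, and put
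\[
f=(1-\zeta)\,\Pi_Xu+\zeta\,\frac{j_1v_1+j_2v_2}{2n}.
\]
This is a convex combination of two points of $\cK$. It satisfies $t(f)=j$ and $z(f)=(1-\zeta)\Pi_Xu$. Hence $\|z(f)-u\|\le h+\zeta a_1=2h$, and $|z(f)-y_j|\le\delta/2+4h$. By \eqref{e:q}, condition \eqref{e:member} holds, so $f\in C^{\hat f}$. Finally, $\|f-g\|\le h+2h+\delta/2$.

\smallskip
(b) Repeat points so that there are exactly $\Pk(\delta)$ of them, and write $z_j=z(g_j)$. Define
\[
\hat f(f)=\sum_j\relu(r_j(f))-h^2,\qquad
r_j(f)=(\delta+3h)^2-q(z(f))+2\langle z(f),z_j\rangle-|z_j|^2 .
\]
The first hidden layer computes $q(z(f))$ and carries $z(f)$, and the second has $\Pk(\delta)$ neurons. This gives the size bound. By \eqref{e:q}, for $f\in\cK$,
\[
(\delta+3h)^2-|z(f)-z_j|^2-h^2\le r_j(f)\le(\delta+3h)^2-|z(f)-z_j|^2 .
\]
If $f\in C$, then $|z(f)-z_j|\le\delta+2h$ for some $j$. So $r_j(f)\ge h^2$ and $f\in C^{\hat f}$. If $f\in C^{\hat f}$, then some $r_j(f)$ is positive. So $|z(f)-z_j|\le\delta+3h$ and $\|f-g_j\|\le\delta+5h$.
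\end{proof}

\subsubsection{Step 3 -- Localization and the Number of Samples}

\begin{lemma}\label{l:local}
Let $C\subseteq\cK$ be a finite $2r$-separated class. Let $\hat f$ be an SNO sampling at $X$, with $d_H(C^{\hat f},C)\le r$. Then every non-empty convex subset of $C^{\hat f}$ lies in a single ball $\bar B(g,r)$ with $g\in C$. Each of these balls contains a point of $C^{\hat f}\cap E_X$.
\end{lemma}
\begin{proof}
The balls are finitely many disjoint closed sets that cover $C^{\hat f}$, so the first claim follows from connectedness. Let $g\in C$. Since $C^{\hat f}$ is compact, it contains some $f\in\bar B(g,r)$. By \eqref{e:pi}, every point of the segment from $f$ to $\Pi_Xf$ lies in $\cK$ and has the same samples as $f$. The segment therefore lies in $C^{\hat f}$, and hence in $\bar B(g,r)$.
\end{proof}

To prove \eqref{e:samples}, take $C=\{a_{2S}e_j:1\le j\le2S\}$. Its points are $\sqrt2\,a_{2S}$ apart. Suppose that $|X|\le S$ and $r=d_H(C^{\hat f},C)<a_{2S}/\sqrt2$. Lemma~\ref{l:local} gives $\dist(e_j,E_X)^2<1/2$ for all $j\le2S$. This contradicts the bound $\sum_{j\le2S}\dist(e_j,E_X)^2\ge2S-\dim E_X\ge S$, which follows from Bessel's inequality.

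\subsubsection{Step 4 -- Counting Decision Regions}

We use two published results.
\begin{itemize}
\item A list of $m\ge k$ real polynomials of degree at most $D\ge1$ in $k$ variables has at most $(8eDm/k)^k$ sign vectors in $\{-,0,+\}^m$ \cite[Corollary 2.1]{GJ}. Since $3^m\le(8e)^k$ when $m<k$, the bound $(8eDm)^k$ holds for all $m,k\ge1$.
\item The classifiers obtained by thresholding a fixed ReLU architecture with $w$ parameters and $\ell$ layers have VC dimension $O(w\ell\log w)$ \cite{BHLM}.
\end{itemize}

Let $M=\Pk(\delta+2h)$. In this step, $d$ denotes the least integer with $a_{d+1}\le h$, and $Q$ is the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_d\}\cong\R^d$. Both $d$ and $\log M$ are $O(\delta^{-1/\alpha})$, hence negligible. Projecting a largest $(\delta+2h)$-separated subset of $\cK$ gives $\delta$-separated points $p_1,\dots,p_M\in\cK$ with $Qp_j=p_j$. For non-empty $J\subseteq\{1,\dots,M\}$, let $C_J=\{p_j:j\in J\}$.

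\begin{lemma}[Lower Bounds]\label{l:lower}
There is a negligible quantity $\Lambda$, independent of the integer $W\ge2$, with the following properties.
\begin{enumerate}
\item[(a)] If for every $J$ some SNO of size at most $W$ satisfies $d_H(C^{\hat f},C_J)\le\delta/2$, then $M\le\Lambda W^2$.
\item[(b)] If for every $J$ some SNO of size at most $W$, with at most $L$ hidden layers, satisfies $C_J\subseteq C^{\hat f}$ and $d_H(C^{\hat f},C_J)\le\delta$, then $M\le\Lambda W\log W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $J$ and its SNO, with $S$ sample points forming a set $X$, and $N$ hidden neurons. Note that $S+N\le W$.

\emph{Removing the sample points.} Choose a linear map $U:\R^S\to E_X$ that sends the Euclidean unit ball onto $\cK\cap E_X$. The function $\Phi(z)=\hat f(Uz)$ is a ReLU network on $\R^S$ with the same architecture as $\hat f$, because the linear map from $z$ to the samples of $Uz$ can be absorbed in the first layer. Let $\theta$ be its parameter vector, and let $R=QU\in\R^{d\times S}$. The pair $(\theta,R)$ has at most $(d+1)W$ entries. We show that $J$ is determined by the architecture and the signs of certain polynomials in $(\theta,R)$.

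\emph{Candidate points.} For $\omega\in\{0,1\}^N$, replace the $i$th ReLU of $\Phi$ by multiplication by $\omega_i$. Let $\phi_1^\omega,\dots,\phi_N^\omega$ be the resulting pre-activations, and let $\phi_0^\omega$ be the output. These are affine in $z$, and their coefficients are polynomials in $\theta$ of degree at most $W$. Define the closed polyhedron
\[
Z_\omega=\big\{z:\ \phi_0^\omega(z)\ge0,\ \ (2\omega_i-1)\phi_i^\omega(z)\ge0\text{ for }1\le i\le N\big\}.
\]
By induction over the layers, the modified and the true computations agree on $Z_\omega$. Every $z$ with $\Phi(z)\ge0$ lies in the polyhedron of its own activation pattern. Hence $\{\Phi\ge0\}=\bigcup_\omega Z_\omega$.

For $I\subseteq\{0,\dots,N\}$, write the equations $\phi_i^\omega(z)=0$, $i\in I$, as $\Gamma z=b$. If $D_{\omega,I}=\det(\Gamma\Gamma^{\top})$ is positive, their solution of minimal norm is
\[
z_{\omega,I}=\Gamma^{\top}(\Gamma\Gamma^{\top})^{-1}b .
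\]
For $I=\emptyset$ put $D_{\omega,I}=1$ and $z_{\omega,I}=0$. We claim that $j\in J$ if and only if some pair $(\omega,I)$ satisfies
\begin{equation}\label{e:test}
D_{\omega,I}>0,\qquad z_{\omega,I}\in Z_\omega,\qquad|z_{\omega,I}|\le1,\qquad|Rz_{\omega,I}-p_j|\le\delta/2 .
\end{equation}

Suppose that \eqref{e:test} holds. Then $Uz_{\omega,I}\in C^{\hat f}$, so it is within $\delta/2$ of some $p_i$ with $i\in J$. Applying $Q$ gives $|Rz_{\omega,I}-p_i|\le\delta/2$. Separation forces $j=i\in J$.

Conversely, let $j\in J$. By Lemma~\ref{l:local}, there are $\omega$ and $z\in Z_\omega$ with $|z|\le1$ and $Uz\in\bar B(p_j,\delta/2)$. Let $z^*$ be the point of minimal norm in $Z_\omega$. Then $|z^*|\le1$, and $U$ maps the segment from $z$ to $z^*$ into $C^{\hat f}$. By Lemma~\ref{l:local} again, $Uz^*\in\bar B(p_j,\delta/2)$, so $|Rz^*-p_j|\le\delta/2$. Consider the affine subspace on which all constraints that are tight at $z^*$ hold with equality. A neighborhood of $z^*$ in this subspace lies in $Z_\omega$. So $z^*$ minimizes the norm on the subspace locally, and by convexity globally. Let $I$ index a maximal family of tight constraints whose linear parts are linearly independent. They define the same subspace, so $z^*=z_{\omega,I}$ and \eqref{e:test} holds.

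\emph{Counting.} By the adjugate formula, $D_{\omega,I}$ and the entries of $D_{\omega,I}z_{\omega,I}$ are polynomials in $\theta$ of degree at most $2W^2$. Clear denominators in \eqref{e:test}. For one pair $(\omega,I)$ and all $j$, the conditions are then decided by the signs of at most $M+W+2$ polynomials in $(\theta,R)$ of degree at most $6W^2$. There are $2^{2N+1}\le4^W$ pairs. The polynomials depend only on the architecture, on $\delta$ and on $p_1,\dots,p_M$. Different sets $J$ with the same architecture thus give different sign vectors.

An architecture is a sequence of positive integers with sum at most $W$, so there are at most $2^W$ of them. Therefore
\[
2^M-1\le2^W\Big(48e\,W^2\,4^W(M+W+2)\Big)^{(d+1)W}.
\]
Taking logarithms gives $M\lesssim(d+1)W(W+\log M)\le(d+1)(1+\log M)W^2$, with an absolute constant.

\smallskip
(b) Here $\hat f(p_j)\ge0$ if and only if $j\in J$. The restriction of $\hat f$ to the range of $Q$ is a ReLU network on $\R^d$ with the same hidden widths and at most $(d+1)W$ parameters. There are at most $(W+1)^L$ choices of hidden widths. Each gives a family of VC dimension at most $v=O\big(L(d+1)W\log((d+1)W)\big)$. By Sauer's lemma, such a family cuts out at most $(M+1)^v$ subsets of $M$ points. Hence $2^M-1\le(W+1)^L(M+1)^v$, and taking logarithms proves (b).
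\end{proof}

\subsubsection{Step 5 -- Passing to the Asymptotic Constants}

Let $u=\varepsilon_{W^2}$, which tends to $0$ as $W\to\infty$. By definition, $\Pk(t)\le W^2$ for $t>u$ and $\Pk(t)>W^2$ for $0<t<u$.

First take $\delta=u/(1-\eta)^2$. By \eqref{e:growth},
\[
\Pk(\delta)\le\exp(-c\delta^{-1/\alpha})\,\Pk\big(u/(1-\eta)\big)\le\exp(-c\delta^{-1/\alpha})\,W^2 .
\]
For large $W$, the network of Lemma~\ref{l:upper}(a) therefore has size at most $W$. Hence $\cE(W)\le(\frac12+8\eta)\delta$.

Next take $\delta=(1-\eta)^2u/(1+2\eta)$. By \eqref{e:growth} at scale $(1-\eta)u$, there is $c'>0$ with
\[
M=\Pk(\delta+2h)=\Pk\big((1-\eta)^2u\big)\ge\exp(c'\delta^{-1/\alpha})\,W^2 .
\]
For large $W$ this violates the conclusion of Lemma~\ref{l:lower}(a). Hence $\cE(W)\ge\delta/2$. Together,
\[
\frac{(1-\eta)^2}{2(1+2\eta)}\le\liminf_{W\to\infty}\frac{\cE(W)}{\varepsilon_{W^2}}\le\limsup_{W\to\infty}\frac{\cE(W)}{\varepsilon_{W^2}}\le\frac{\frac12+8\eta}{(1-\eta)^2}.
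\]

For $\cE_L^+$, make the same two choices of $\delta$ with $u=\varepsilon_W$, and use part (b) of Lemmas~\ref{l:upper} and~\ref{l:lower}. The extra factor $\log W\asymp\delta^{-1/\alpha}$ is negligible by Lemma~\ref{l:packing}. We obtain
\[
\frac{(1-\eta)^2}{1+2\eta}\le\liminf_{W\to\infty}\frac{\cE_L^+(W)}{\varepsilon_W}\le\limsup_{W\to\infty}\frac{\cE_L^+(W)}{\varepsilon_W}\le\frac{1+5\eta}{(1-\eta)^2}.
\]
Letting $\eta\to0$ proves \eqref{e:main}. The order $(\log W)^{-\alpha}$ follows from Lemma~\ref{l:packing}, and \eqref{e:samples} was proved in Step 3. \qed

\begin{thebibliography}{99}

\bibitem{BHLM} P.~L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \emph{J. Mach. Learn. Res.} 20 (2019); arXiv:1703.02930.

\bibitem{BMM} P.~L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, \emph{Neural Comput.} 10 (1998), 2159--2173.

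\bibitem{Beer} G. Beer, \emph{Topologies on Closed and Closed Convex Sets}, Kluwer, 1993.

\bibitem{CPV} A. Caragea, P. Petersen, F. Voigtlaender, Neural network approximation and estimation of classifiers with classification boundary in a Barron class, arXiv:2011.09363.

\bibitem{ChenChen} T. Chen, H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, \emph{IEEE Trans. Neural Netw.} 6 (1995), 911--917.

\bibitem{DP} A. Dembo, Y. Peres, A topological criterion for hypothesis testing, \emph{Ann. Statist.} 22 (1994), 106--117.

\bibitem{GJ} P.~W. Goldberg, M.~R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Mach. Learn.} 18 (1995), 131--148.

\bibitem{GW} M. Golomb, H.~F. Weinberger, Optimal approximation and error bounds, in \emph{On Numerical Approximation}, Univ. of Wisconsin Press, 1959, 117--190.

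\bibitem{KP} C. Kinn, P. Petersen, Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks, arXiv:2607.01266.

\bibitem{KT} A.~N. Kolmogorov, V.~M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14 (1959), no.~2, 3--86.

\bibitem{Kovachki} N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart, A. Anandkumar, Neural operator: learning maps between function spaces with applications to PDEs, \emph{J. Mach. Learn. Res.} 24 (2023).

\bibitem{KB} A. Kratsios, E. Bilokopytov, Non-Euclidean universal approximation, \emph{NeurIPS} 2020; arXiv:2006.02341.

\bibitem{KZ} A. Kratsios, B. Zamanlooy, Learning sub-patterns in piecewise continuous functions, arXiv:2010.15571.

\bibitem{Lanthaler} S. Lanthaler, Operator learning of Lipschitz operators: an information-theoretic perspective, arXiv:2406.18794.

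\bibitem{LLPS} M. Leshno, V.~Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \emph{Neural Netw.} 6 (1993), 861--867.

\bibitem{Li} Y. Li, J.~A. Lara Benitez, R. Hong, A. Kratsios, P.~D. McNicholas, M.~V. de Hoop, Neural operators can discover functional clusters, arXiv:2602.23528.

\bibitem{LS} R. Liu, J. Shen, Uniform approximation for operator learning on compact sets, arXiv:2610.11709.

\bibitem{MH} H.~N. Mhaskar, N. Hahm, Neural networks for functional approximation and system identification, \emph{Neural Comput.} 9 (1997), 143--159.

\bibitem{Warren} H.~E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.

\bibitem{Yarotsky} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, \emph{COLT} 2018.

\bibitem{Zhou} T.-Y. Zhou, N. Suh, G. Cheng, X. Huo, Neural operators for nonlinear functionals on RKHS, arXiv:2403.12187.

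\end{thebibliography}
\end{document}
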